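# The Number of Estimating Equations Needed for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

The semiparametric estimating equations of Ma and Zhu hold at the true dimension-reduction subspace whatever the covariate distribution. We determine how many of them are needed to exclude the wrong subspaces as well. Consider a mean model with $d$ indices, $p\ge 3d$ covariates and a continuous, nowhere locally constant link. The equations use continuous functions chosen in advance, and these functions and the link grow at most exponentially. A finite system can be free of spurious roots for all covariate densities with finite moments if and only if the link is a strictly increasing function of a polynomial. If $k$ is the least degree of such a polynomial, exactly $\binom{p+k}{k}-\binom{d+k}{k}$ equations are needed. With fewer, any given subspace is a spurious root, for almost every true coefficient, under some finite normal mixture. For normal covariates and fixed $d$ and $k$, $O(p)$ equations suffice. We also find the exact number of smooth functions needed when arbitrary weights in the index are allowed and the covariate support is unknown.

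KEY WORDS: Central mean subspace; Estimating equations; Global identification; Linearity condition; Multiple roots.

## 1. INTRODUCTION

Sufficient dimension reduction replaces $p$ covariates by $d$ linear combinations that carry their information about a response. Classical methods, including sliced inverse regression (SIR; Li 1991) and principal Hessian directions (PHD; Li 1992), restrict the conditional moments of the covariates. Li and Dong (2009) weakened these restrictions. Ma and Zhu (2012) removed them by deriving the full class of influence functions and estimating the conditional moments nonparametrically. Efficient versions followed in Ma and Zhu (2013) and Luo, Li, and Yin (2014).

Influence functions describe an estimator near the true subspace, and an estimating equation can have other roots. Ma and Zhu (2012, Remark 2) raise the issue of multiple roots and leave it unresolved. Their matrix-valued procedures use about $p^2$ equations for $d(p-d)$ parameters. It is natural to ask whether so many are needed, and whether any number is enough once nothing is assumed about the covariates.

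Earlier work gives examples and sufficient conditions. Small, Wang, and Yang (2000) review multiple roots in general. In parametric conditional moment models, Domínguez and Lobato (2004) show by example that particular instruments, even optimal ones, can fail to identify the parameter. They restore identification with a continuum of instruments, as Bierens (1990) had done for testing. For a monotone single-index model, Balabdaoui, Groeneboom, and Hendrickx (2019) use a covariance inequality to analyze the roots of a linear score. We know of no previous determination of the number of equations required, or of the links for which it is finite.

This article makes three contributions. The regularity conditions are given with the theorems.

1. For $p\ge3d$, we find the exact number of prespecified equations needed to exclude spurious roots in the mean model. It is finite only for increasing functions of polynomials. The lower bound holds for covariates that match any given number of standard normal moments.
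2. For $p\ge 2d$ and unknown covariate support, we find the exact number of smooth covariate functions needed when they may be multiplied by arbitrary, possibly estimated, weights in the index. It is determined by the level sets of the link.
3. For normal covariates and increasing functions of polynomials of fixed degree, a number of equations linear in $p$ suffices. For a quadratic link, if the equations must also be continuous in the subspace and locally identifying, the least number is within one of the immersion dimension of the Grassmannian.

Sections 2 and 3 give the two exact counts. Section 4 applies them to existing methods, and Section 5 treats normal covariates. Section 6 is a short discussion. Proofs are in the Appendix.

## 2. IDENTIFYING THE SUBSPACE WITH FINITELY MANY EQUATIONS

Let $x\in\mathbb R^p$, let $Y$ have finite variance, and suppose that

$$E(Y\mid x)=\ell(b+\beta_0^{\rm T}x),\qquad b\in\mathbb R^d,\quad \beta_0\in\mathbb R^{p\times d}.\tag{1}$$

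We do not normalize $(b,\beta_0)$, because a link is defined only up to an affine change of its argument.

Fix a candidate $p\times d$ matrix $\beta$ with orthonormal columns. Write $x=(u,z)$, where $u=\beta^{\rm T}x$ and $z\in\mathbb R^m$, $m=p-d$, gives orthonormal coordinates on the orthogonal complement. The estimating equations of Ma and Zhu (2012, Equation 9) for the mean model are

$$\Psi(\beta)=E\big[\{Y-E(Y\mid u)\}\{\alpha(x)-E(\alpha\mid u)\}\big]=0.\tag{2}$$

Here $\alpha:\mathbb R^p\to\mathbb R^N$ may depend on $\beta$ in any way. We call $\beta$ a *spurious root* if (2) holds although $E(Y\mid x)\ne E(Y\mid u)$ with positive probability. We use two conditions.

(C1) The link $\ell$ is continuous, is not constant on any nonempty open set, and satisfies $|\ell(t)|\le Ce^{C\|t\|}$ for some $C$.

(C2) The function $\alpha$ is continuous and satisfies $\|\alpha(x)\|\le Ce^{C\|x\|}$ for some $C$.

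Let $k(\ell)$ be the least degree of a polynomial $q$ such that $\ell=h\circ q$ with $h$ strictly increasing on the range of $q$. Put $k(\ell)=\infty$ if there is no such polynomial. Define

$$N_k=\binom{p+k}{k}-\binom{d+k}{k},\qquad N_\infty=\infty .$$

**Theorem 1.** Let $p\ge3d$, let $\ell$ satisfy (C1), put $k=k(\ell)$, and fix $\beta$.

(i) Suppose $k<\infty$. Let $\alpha$ consist of the $N_k$ monomials in $(u,z)$ of degree at most $k$ that involve $z$. Then $\beta$ is not a spurious root, for any $(b,\beta_0)$ and any $x$ that has a density and finite moments of order $2k$.

(ii) Let $\alpha$ satisfy (C2) and have $N<N_k$ components. For every $(b,\beta_0)$ outside the zero set of some nonzero polynomial, and every positive integer $r$, there is a distribution of $x$ under which $\beta$ is a spurious root. It can be taken to be a finite mixture $\sum_i w_i\,\mathcal N(\mu_i,\sigma^2I_p)$ whose moments up to order $r$ equal those of $\mathcal N(0,I_p)$.

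*Remark 1.* In part (ii), $\alpha$ may be designed with full knowledge of the link. In part (i), it depends on the link only through $k$.

*Remark 2.* Since the moments are matched, part (ii) still holds if $x$ is first standardized, or if $\alpha$ depends on finitely many moments of $x$. Premultiplying (2) by a matrix that depends on the distribution also preserves the spurious root.

*Remark 3.* For the central subspace, Ma and Zhu (2012, Equation 2 and Remark 1) replace $Y$ in (2) by functions $g(Y,u)$ and take finite sums. If $Y\in\{0,1\}$, then

$$g(Y,u)-E(g\mid u)=\{g(1,u)-g(0,u)\}\{Y-E(Y\mid u)\}.$$

Such a system therefore has the form (2), with the same number of components. Thus Theorem 1 covers the central subspace of a binary response, for continuous $g$ of at most exponential growth.

## 3. IDENTIFICATION WITH ARBITRARY WEIGHTS

One can try to avoid Theorem 1 by multiplying $\alpha$ by infinitely many functions of $u$, or by functions of $u$ estimated from the data. Neither step requires any further regression $E(\alpha_j\mid u)$. All the resulting equations hold at $\beta$ exactly when

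$$\operatorname{cov}\{Y,\alpha(x)\mid u\}=0\quad\text{almost surely}.\tag{3}$$

Spurious roots of (3) are defined as before. Now $N$ counts the covariate functions that must be regressed on the index.

For $\tau\in\mathbb R$, let $\kappa_\tau$ be the least degree of a nonzero polynomial $q$ with $q(t)\{\ell(t)-\tau\}\ge0$ for all $t$, or $\infty$ if there is none. Put $\kappa(\ell)=\sup_\tau\kappa_\tau$. Then $\kappa(\ell)\le k(\ell)$. When $d=1$, $\kappa(\ell)$ is the largest number of sign changes of any $\ell-\tau$. This notion of degree, and its duality with orthogonalizing distributions, are familiar for Boolean functions (Aspnes et al. 1994). Define

$$M_\kappa=\binom{p-d+\kappa}{\kappa}-1,\qquad M_\infty=\infty .$$

**Theorem 2.** Let $p\ge2d$, let $\ell$ satisfy (C1), put $\kappa=\kappa(\ell)$, and fix $\beta$.

(i) Suppose $\kappa<\infty$. Let $\alpha$ consist of the $M_\kappa$ nonconstant monomials in $z$ of degree at most $\kappa$. Then $\beta$ is not a spurious root of (3), for any $(b,\beta_0)$ and any $x$ that has a density and finite moments of order $2\kappa$.

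(ii) Let $\alpha$ have $N<M_\kappa$ components and be infinitely differentiable on some nonempty open set. Then $\beta$ is a spurious root of (3) for some $b$, some $\beta_0$ of rank $d$, and some $x$ whose density is continuous and positive on a compact convex support.

*Remark 4.* Unlike Theorem 1(ii), Theorem 2(ii) needs the support to be unknown. Suppose $d=1$, the density of $x$ is positive everywhere, and $\ell$ takes each value at most $j$ times. Small balls around $m+j$ generic points of $\mathbb R^m$ cannot all be met by $j$ parallel hyperplanes. Take $\alpha$ to consist of nonnegative bumps in $z$ on these balls. At a spurious root of (3), the level set $\{z:E(Y\mid x)=E(Y\mid u)\}$ would meet every ball, which is impossible. So $p-1+j$ functions suffice in that case.

## 4. CONNECTION WITH EXISTING METHODS

### 4.1 Least Squares and Principal Hessian Directions

The semiparametric least squares equation takes $\alpha(x)=x$, and semi-PHD takes $\alpha(x)=xx^{\rm T}$. After functions of $u$ are discarded, the first has $N_1$ independent components, and the two together have $N_2$. By Theorem 1, these systems have the least possible size for links with $k=1$ and $k=2$, respectively. For every link satisfying (C1) with larger $k$, they have spurious roots under some covariate distribution.

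Convexity of the link does not help. For $d=1$ and $\ell(t)=t^4+t$, Step 3 of Appendix A.3 shows that $k$ divides 4. The link is neither monotone nor symmetric about a point, so $k=4$ and about $p^4/24$ equations are needed. Since $\kappa=2$, about $p^2/2$ functions suffice with arbitrary weights.

### 4.2 Inverse Regression

The semi-SIR, semi-SAVE and semi-DR equations of Ma and Zhu use functions $g$ that depend on the distribution. Their covariate functions are polynomials in $z$ of degree at most two, with coefficients depending on $u$. For a binary response, all these equations follow from (3) with $\alpha$ the monomials of degree at most two. If $\kappa(\ell)>2$, Theorem 2 therefore gives one distribution at which all three methods share a spurious root. The covariates can be standardized, because the model and the space of quadratics are invariant under affine maps.

### 4.3 Four Standard Mean Functions

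Table 1 treats the mean functions in the simulations of Ma and Zhu (2012), for which $d=2$.

*Table 1. Exact counts for the mean model when $p=12$*

| Model | $\ell(t_1,t_2)$ | $k$ | $\kappa$ | Equations in (2) | Functions in (3) |
|---|---|---|---|---|---|
| I | $t_1/\{0.5+(t_2+1.5)^2\}$ | $\infty$ | 2 | $\infty$ | 65 |
| II | $t_1^2+2\lvert t_2\rvert$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| III | $e^{t_1}+2(t_2+1)^2$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| IV | $t_1^2+t_2^2$ | 2 | 2 | 85 | 65 |

In Model I, write $w(t_2)$ for the denominator. The level curves $t_1=\tau w(t_2)$ give $\kappa=2$. If a polynomial $q$ were a function of $\ell$, then $q(\tau w(t_2),t_2)$ would not depend on $t_2$. Substituting a complex zero of $w$ shows that it would not depend on $\tau$ either, so $k=\infty$.

In Model II with $\tau>0$, a polynomial with the sign of $\ell-\tau$ must vanish to odd order along the parabola $t_1^2+2t_2=\tau$. It then changes sign across the part with $t_2<0$, where $\ell>\tau$. This is a contradiction. The level curves are transcendental in Model III and are circles in Model IV.

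## 5. NORMAL COVARIATES

Normal covariates satisfy the linearity and constant variance conditions, and they require far fewer equations. Let $\mathrm{Gr}$ be the Grassmann manifold of rank $d$ orthogonal projections of $\mathbb R^p$, of dimension $D=d(p-d)$. Let $\iota$ be the least dimension of a Euclidean space in which $\mathrm{Gr}$ can be immersed.

**Theorem 3.** Let $x\sim\mathcal N(0,I_p)$ and $p\ge3d$.

(i) For each $\beta$ and each finite $k\ge1$, there is a polynomial $\alpha$ with

$$d(p-2d)+\binom{2d+k}{k}-\binom{d+k}{k}$$

components such that $\beta$ is not a spurious root of (2), for any $(b,\beta_0)$ and any link satisfying (C1) with $k(\ell)\le k$.

(ii) Let $E(Y\mid x)=\|P_0x\|^2$ with $P_0\in\mathrm{Gr}$. Consider functions $\alpha_P:\mathbb R^p\to\mathbb R^N$ that depend on $\beta$ through $P=\beta\beta^{\rm T}$, continuously in mean square. Require, for every $P_0$, that $P_0$ be the only root of (2) and that the derivative of $\Psi$ there have rank $D$. The least possible $N$ exceeds $D$ and equals $\iota$ or $\iota+1$.

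For example, if $d=1$ and $p=2^j+1$ with $j\ge1$, then $\iota=2p-3$ (Milnor and Stasheff 1974, Section 4). Immersion and embedding obstructions were used earlier to count measurements in quantum tomography (Heinosaari, Mazzarella, and Wolf 2013; Kech, Vrana, and Wolf 2015). Part (ii) applies that idea to estimating equations.

## 6. DISCUSSION

For fixed $d$ and a link with $k(\ell)=k<\infty$, dropping all assumptions on the covariates changes the required number of equations from $O(p)$ to about $p^k/k!$. For other links satisfying (C1), no finite prespecified system is enough.

These are worst-case results about population roots. They do not say that a typical covariate distribution produces spurious roots of an overidentified system, or that the subspace is unidentifiable. The criterion $E\operatorname{var}(Y\mid u)$ behind the method of Xia et al. (2002) is strictly larger at a spurious root than at the truth. Our results show when the equations need to be supplemented by such a criterion. We have not determined the count in Theorem 1 for $p<3d$, or the count for the central subspace of a continuous response with general functions $g(Y,u)$.

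## APPENDIX: TECHNICAL DERIVATIONS

Write $b+\beta_0^{\rm T}x=b+Au+Wz$ and $\theta=(b,A,W)$. For a function $f$ on $\mathbb R^d$, put $f_\theta(x)=f(b+Au+Wz)$. Then $\Psi(\beta)=E\operatorname{cov}(\ell_\theta,\alpha\mid u)$. A *pair* means two points of $\mathbb R^p$, possibly equal, with the same $u$.

### A.1. Constructing the Covariate Distribution

**Lemma 1.** Assume (C1) and (C2), and put

$$\Delta(x,\tilde x)=\{\ell_\theta(x)-\ell_\theta(\tilde x)\}\{\alpha(x)-\alpha(\tilde x)\}.$$

Suppose that no $c\ne0$ satisfies $c^{\rm T}\Delta\ge0$ on all pairs. Then for every $r$ there is a mixture as in Theorem 1(ii) with $\Psi(\beta)=0$.

*Proof.* Let $M(x)$ list the nonconstant monomials of degree at most $r$, centered at their standard normal means. For a pair, define

$$T(x,\tilde x)=\big(\Delta(x,\tilde x)/4,\ \{M(x)+M(\tilde x)\}/2\big).$$

The origin is interior to the convex hull of the range of $T$. Otherwise some $(c,e)\ne0$ has nonnegative inner product with every value of $T$. Taking $x=\tilde x$ gives $e^{\rm T}M\ge0$. This polynomial has normal mean zero, so $e=0$, and $c$ contradicts the hypothesis.

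The origin is therefore interior to the hull of finitely many values $T_i=T(x_i,\tilde x_i)$. This persists under small perturbations, so we may assume that the pairs have distinct coordinates $u_i$. On a simplex containing the origin in its interior, choose an affine map $y\mapsto w(y)$ into the probability vectors with $\sum_iw_i(y)T_i=y$.

Draw a label $I$ with probabilities $w(y)$. Let $\xi$ be $x_I$ or $\tilde x_I$ according to a fair coin, and obtain $x$ by adding independent $\mathcal N(0,\sigma^2I_p)$ noise. Put $F_\sigma(y)=(\Psi(\beta),EM(x))$. This is continuous in $y$ by dominated convergence.

We claim that $F_\sigma(y)\to y$ uniformly as $\sigma\to0$. By (C1) and (C2), replacing $\ell_\theta(x)$, $\alpha(x)$ and $M(x)$ by their values at $\xi$ causes errors that tend to zero in mean square, uniformly in $y$. Given $I$, the coin is independent of $u$. Also, $I$ can be recovered from $u$ with probability tending to one uniformly. Hence conditioning on $u$ can be replaced in the limit by conditioning on $I$. Since

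$$\operatorname{cov}\{\ell_\theta(\xi),\alpha(\xi)\mid I=i\}=\Delta(x_i,\tilde x_i)/4,$$

the claim follows.

For small $\sigma$, the map $y\mapsto y-F_\sigma(y)$ sends a fixed closed ball around the origin into itself. Brouwer's theorem gives $y$ with $F_\sigma(y)=0$. ∎

### A.2. A Dimension Bound

Write $x=(z_1,x')$, where $x'=(u,z_2,\ldots,z_m)$. The next lemma allows $d=0$, in which case the functions of $u$ are the constants.

**Lemma 2.** Let $k\ge1$. Let $V$ be a finite-dimensional space of continuous functions on $\mathbb R^p$ that are polynomials of degree at most $K$ in $z_1$. Suppose that, for every affine function $\lambda(x')$, some member of $V$ has the form

$$c(u)+L^k\rho(x),\qquad L=z_1-\lambda(x'),$$

where $\rho\not\equiv0$ is a polynomial in $z_1$. Then the dimension of $V$ modulo functions of $u$ is at least $\binom{p+k}{k}-\binom{d+k}{k}$.

*Proof.* Passing to a complement, assume that $V$ contains no nonzero function of $u$ alone. Expand each $v\in V$ in powers of $L$, with coefficients that are continuous functions of $x'$. Let $E_j(\lambda)$ consist of those $v$ for which the coefficient of $L^0$ depends only on $u$ and the coefficients of $L,\ldots,L^{j-1}$ vanish. Then $E_k(\lambda)\ne0$ and $E_{K+1}(\lambda)=0$.

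Each $E_j(\lambda)$ is defined by linear equations whose coefficients are polynomials in the coefficients of $\lambda$. Near a generic $\lambda_0$, these spaces therefore have constant dimensions and smooth bases. Let $n\ge k$ be the largest index with $E_n(\lambda_0)\ne0$. Choose a smooth family of nonzero elements

$$v_\lambda=c_\lambda(u)+\sum_{j=n}^K\rho_{j,\lambda}(x')L^j\in E_n(\lambda).$$

By the choice of $n$, the function $\rho=\rho_{n,\lambda_0}$ is nonzero on an open set.

For $0\le i\le k$, differentiate $v_\lambda$ at $\lambda_0$ in the directions of affine functions $\eta_1,\ldots,\eta_i$. The result lies in $V$. Up to a function of $u$, it equals

$$(-1)^i\frac{n!}{(n-i)!}\,\eta_1\cdots\eta_i\,\rho\,L^{n-i}+\text{higher powers of }L.\tag{A.1}$$

The product $\eta_1\cdots\eta_i$ can be any monomial in $x'$ of degree at most $i$. Take one expression (A.1) for each $i$ and each such monomial. Their lowest terms show that they are linearly independent. Their span $V'$ has dimension

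$$\sum_{i=0}^k\binom{p-1+i}{i}=\binom{p+k}{k}.$$

On the hyperplane $L=0$, every member of $V'$ equals $\pi(x')\rho(x')$ for a polynomial $\pi$ of degree at most $k$. A member that depends only on $u$ must thus equal $\pi(u,0)\rho(u,0)$. Such members form a space of dimension at most $\binom{d+k}{k}$. Since $V'$ is contained in $V$ modulo functions of $u$, the bound follows. ∎

### A.3. Proof of Theorem 1

For (i), write $\ell=h\circ q$ with $\deg q=k$. Modulo a function of $u$, $q_\theta$ is a linear combination of the components of $\alpha$. Let $\tilde x=(u,\tilde z)$ be a conditionally independent copy of $x$ given $u$. If (2) holds, then

$$0=2E\operatorname{cov}(\ell_\theta,q_\theta\mid u)=E\big[\{h(q_\theta(x))-h(q_\theta(\tilde x))\}\{q_\theta(x)-q_\theta(\tilde x)\}\big].$$

As $h$ is strictly increasing, $q_\theta(u,z)=q_\theta(u,\tilde z)$ almost surely. The vector $(u,z,\tilde z)$ has a density, so this polynomial identity holds everywhere. Thus $\ell_\theta$ depends only on $u$.

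For (ii), let $V$ be the span of the components of $\alpha(u,z)-\alpha(u,0)$. It contains no nonzero function of $u$ alone, and replacing $\alpha$ by a basis of $V$ does not change the roots. Call $\theta$ *protected* if $W$ has rank $d$ and some nonzero $v\in V$, called a witness, satisfies

$$\{\ell_\theta(x)-\ell_\theta(\tilde x)\}\{v(x)-v(\tilde x)\}\ge0\quad\text{for all pairs}.\tag{A.2}$$

If $W$ has rank $d$ and $\theta$ is not protected, Lemma 1 makes $\beta$ a root. The root is spurious, because the mixture density is positive and $\ell_\theta(u,\cdot)$ is nonconstant. It remains to show that the protected $\theta$ lie in a proper algebraic set when $N<N_k$.

*Step 1: a witness has the form $v(u,z)=h_u\{\ell_\theta(u,z)\}$, with $h_u$ nondecreasing.*

Fix $u$ and suppress it. Suppose $\ell_\theta(z)=\ell_\theta(\tilde z)=\tau$ but $v(z)<v(\tilde z)$. The open set on which $v$ lies strictly between these two values is nonempty. By (A.2), neither $\ell_\theta>\tau$ nor $\ell_\theta<\tau$ is possible on this set. This contradicts (C1), since $W$ is surjective. So $v$ is a function of $\ell_\theta$, and (A.2) makes that function nondecreasing.

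*Step 2: outside a proper algebraic set, witnesses are polynomials in $z$.*

We use the differencing argument for ridge functions; see Diaconis and Shahshahani (1984). Let $V_0$ consist of the members of $V$ that are, for each $u$, polynomials in $z$ of degree at most $N$. Call two parameters *transversal* if their matrices $W$, stacked together, have rank $2d$.

Take pairwise transversal protected parameters $\theta_0,\ldots,\theta_N$ with witnesses $v_0,\ldots,v_N$. The witnesses satisfy a nontrivial linear relation. Relabel so that $v_0$ has a nonzero coefficient. Given any $e_1,\ldots,e_N\in\mathbb R^m$, choose $e_j'$ with

$$W_0e_j'=W_0e_j,\qquad W_je_j'=0.$$

Differencing in $z$ along $e_j'$ annihilates $v_j$ and acts on $v_0$ as differencing along $e_j$. Hence all $N$-fold differences of $v_0(u,\cdot)$ vanish. A continuous function with this property is a polynomial of degree less than $N$, so $v_0\in V_0$.

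Now consider the protected parameters that have a witness outside $V_0$. A maximal pairwise transversal family among them has at most $N$ members, and each of these parameters fails to be transversal to some member. Because $m\ge2d$, they all lie in a proper algebraic set $\mathcal Z$.

Let $\theta\notin\mathcal Z$ be protected. Its witness lies in $V_0$, so each $r_u=h_u\circ\ell$ is a polynomial on $\mathbb R^d$ of degree at most $N$. Some $r_u$ is nonconstant. The corresponding $h_u$ is strictly increasing on the range of $\ell$, since otherwise $r_u$ would be constant on a nonempty open set $\{\tau_1<\ell<\tau_2\}$. Thus $k<\infty$. This proves (ii) when $k=\infty$. From now on, let $\ell=h\circ q$ with $\deg q=k$.

*Step 3: a polynomial $f$ that is a function of $q$ is a polynomial in $q$.*

The image of $(q,f)$ has empty interior. Its Jacobian therefore has rank at most one, and $q$ and $f$ are algebraically dependent. We use the polynomial form of Lüroth's theorem: a subfield of $\mathbb R(t_1,\ldots,t_d)$ of transcendence degree one over $\mathbb R$ that contains a nonconstant polynomial is generated by a polynomial (Schinzel 2000, Chapter 1).

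So $\mathbb R(q,f)=\mathbb R(s)$ for a polynomial $s$. By Bézout's identity, a rational function of $s$ that is a polynomial in $t$ is a polynomial in $s$. Thus $q=R_1(s)$ and $f=R_2(s)$ for univariate polynomials $R_1,R_2$.

Apart from finitely many values of $s$, the pair $(q,f)$ determines $s$, and hence so does $q$. Therefore $R_1$ is injective on the interval $s(\mathbb R^d)$ with finitely many points removed, and so is strictly monotone on that interval. It follows that $\ell$ is a strictly increasing function of $s$ or of $-s$. Minimality of $k$ forces $\deg R_1=1$, which proves the claim.

*Step 4: reduction to powers of affine functions.*

For a polynomial $Q$ on $\mathbb R^p$ of degree at most $k$, consider the following condition on $v\in V_0$:

$$v(u,\cdot)\wedge1\wedge Q(u,\cdot)\wedge\cdots\wedge Q(u,\cdot)^N=0\quad\text{for every }u.\tag{A.3}$$

The exterior product is taken over the space of polynomials in $z$ of degree at most $kN$. Its vanishing means that the listed polynomials are linearly dependent.

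Condition (A.3) is a linear system in $v$ whose coefficients are polynomials in the coefficients of $Q$. The set $\mathcal C$ of those $Q$ for which it has a nonzero solution is defined by vanishing determinants, so it is algebraic. It is also invariant under multiplication by nonzero scalars.

By Steps 2 and 3, every protected $\theta\notin\mathcal Z$ has $q_\theta\in\mathcal C$. The proof is complete unless $q_\theta\in\mathcal C$ for every $\theta$. Suppose this is so. Choose $e\in\mathbb R^d$ at which the leading form $q_k$ of $q$ is nonzero. For every affine $L$,

$$t^{-k}q\{tL(x)e\}\longrightarrow q_k(e)L(x)^k\qquad(t\to\infty),$$

and hence $L^k\in\mathcal C$.

For $L=z_1-\lambda(x')$, the polynomials $1,L^k,\ldots,L^{kN}$ are linearly independent in $z$ for each $u$. So (A.3) gives a nonzero $v=\sum_{j=0}^Nc_j(u)L^{kj}$ in $V_0$, and this $v$ is not a function of $u$ alone. Lemma 2 yields $N\ge\dim V_0\ge N_k$, a contradiction. ∎

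### A.4. Proof of Theorem 2

For (i), fix $u$ and put $\tau=E(Y\mid u)$. There is a nonzero polynomial $g(z)$ of degree at most $\kappa$ with $g(z)\{\ell_\theta(u,z)-\tau\}\ge0$. When $W$ has rank $d$, this follows from the definition of $\kappa$. Otherwise, approximate $W$ by matrices of rank $d$, normalize the resulting polynomials, and take a convergent subsequence.

Under (3), $E\{g(z)(\ell_\theta-\tau)\mid u\}=0$ for almost every $u$. The zero set of $g$ is Lebesgue null, so $\ell_\theta=E(Y\mid u)$ almost surely.

For (ii), suppose that there is no spurious root of the stated kind. We show that $N\ge M_\kappa$.

*Step 1: local approximation by polynomials.*

Put $a=(1,\alpha)$. Let $J_j(x)\subset\mathbb R^{N+1}$ be the span of the $z$-derivatives of $a$ at $x$ of orders $0,\ldots,j$. Ranks are lower semicontinuous. Hence there is a product of open balls $U\times Z$, with center $(u_0,z_0)$, on which $a$ is smooth and $J_0,\ldots,J_{N+1}$ have constant dimensions. For some $j\le N$ we have $J_j=J_{j+1}$ there. Let $n\le N+1$ be this common dimension.

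For fixed $u$, the $z$-derivatives of a local basis of $J_j$ lie in $J_j$. By uniqueness for linear differential equations, $J_j(u,z)$ does not depend on $z\in Z$. Consequently, the span $V_u$ of the components of $a(u,\cdot)$ on $Z$ has dimension $n$. Moreover, each of its nonzero members has a nonzero Taylor polynomial of order $j$ at $z_0$.

Choose linear combinations $v_1,\ldots,v_n$ of the components of $a$ that give a basis of $V_{u_0}$ adapted to the order of vanishing at $z_0$. Their lowest Taylor forms $g_1,\ldots,g_n$, of degrees $e_i\le N$, are linearly independent, and

$$\varepsilon^{-e_i}v_i(u_0,z_0+\varepsilon y)\longrightarrow g_i(y)\qquad(\varepsilon\to0)$$

uniformly on compact sets. Let $H$ be the span of the $g_i$. It contains the constants.

*Step 2: for all $b$, $\tau$ and $W$ of rank $d$, some nonzero $g\in H$ satisfies*

$$g(y)\{\ell(b+Wy)-\tau\}\ge0\quad\text{for all }y.\tag{A.4}$$

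Suppose not. By compactness of the unit sphere, there are $R,\delta>0$ such that, for every unit vector $c$,

$$\min_{\|y\|\le R}\ \{\ell(b+Wy)-\tau\}\sum_ic_ig_i(y)\le-\delta .$$

These minima remain negative when $g_i(y)$ is replaced by $\varepsilon^{-e_i}v_i(u,z_0+\varepsilon y)$, provided that we first take $\varepsilon$ small and then take $u$ in a small closed ball $U'$ around $u_0$.

Let $Z'\subset Z$ be the closed ball of radius $\varepsilon R$ around $z_0$. The function $F(z)=\ell\{b+W(z-z_0)/\varepsilon\}$ has the form (1) with a coefficient of rank $d$. For $u\in U'$ and $c\ne0$, the function $(F-\tau)\sum_ic_iv_i(u,\cdot)$ is negative somewhere on $Z'$. In particular, the $v_i(u,\cdot)$ form a basis of $V_u$. Also,

$$c\longmapsto\int_{Z'}\exp\Big[-\{F(z)-\tau\}\sum_ic_iv_i(u,z)\Big]dz$$

is coercive and has positive definite Hessian. Its minimizer is continuous in $u$ by the implicit function theorem.

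Let $u$ be uniform on $U'$. Let $z$ given $u$ have density proportional to the integrand at the minimizer. The first-order condition says that $E\{(F-\tau)v\mid u\}=0$ for all $v\in V_u$. Taking $v=1$ gives $E(F\mid u)=\tau$, and the other choices give (3). Since $F$ is nonconstant on $Z'$, this is a spurious root of the excluded kind.

*Step 3: counting dimensions.*

Fix $\tau$. Restrict (A.4) to a $d$-dimensional affine plane on which $y\mapsto b+Wy$ is bijective and $g$ is not identically zero. This shows that $\kappa_\tau<\infty$. Assume $\kappa_\tau\ge1$, since otherwise there is nothing to prove.

Let $q$ attain the degree $\kappa_\tau$. It has no nonconstant nonnegative factor, because dividing by one would lower the degree. So its irreducible factors are simple and change sign. Since $\{\ell\ne\tau\}$ is dense, (A.4) implies $g(y)q(b+Wy)\ge0$ everywhere.

An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set (Bochnak, Coste, and Roy 1998, Theorem 4.5.1). It therefore has a nonsingular zero outside the zero set of any polynomial that it does not divide. Hence it occurs to an even power in any nonzero nonnegative polynomial. It follows that $q(b+Wy)$ divides $g$.

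Consider the polynomials $Q$ of degree at most $\kappa_\tau$ for which $g=\rho Q$ has a solution $(g,\rho)\neq0$ with $g\in H$ and $\deg\rho\le N$. They form an algebraic cone. It contains $q(b+Wy)$ for all $b$ and all $W$ of rank $d$, and hence for all $W$. As in Step 4 of Appendix A.3, it contains $L^{\kappa_\tau}$ for every affine $L$.

Lemma 2, applied in $m$ variables with no $u$, now gives

$$N\ge\dim H-1\ge\binom{m+\kappa_\tau}{\kappa_\tau}-1 .$$

Taking the supremum over $\tau$ completes the proof. ∎

### A.5. Proof of Theorem 3

For (i), let $\mathcal P$ be the span of the Hermite products of degree at most $k$ that involve $z$. Let $\pi$ be the mean square projection of $\ell_\theta$ on $\mathcal P$. If the components of $\alpha$ lie in $\mathcal P$, then $\Psi(\beta)=E(\pi\alpha)$. By Theorem 1(i), $\pi\ne0$ unless $\ell_\theta$ is a function of $u$.

By Hermite orthogonality, $\pi$ depends on $z$ only through a $d$-dimensional subspace containing the rows of $W$. The unit vectors of $\mathcal P$ with this property, for some such subspace, are the smooth image of a sphere bundle over a Grassmannian of dimension $d(m-d)$. This bundle has dimension $n_0-1$, where $n_0$ is the number in the statement. By Sard's theorem, almost every linear map $\mathcal P\to\mathbb R^{n_0}$ vanishes at none of these vectors. Its coordinates define $\alpha$.

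For (ii), define a linear map on symmetric matrices by

$$\Lambda_P(M)=E\{(x^{\rm T}Mx-\operatorname{tr}M)\,\alpha_P(x)\}.$$

It is continuous in $P$. Every continuous family of linear maps arises in this way, since the component $x^{\rm T}Bx/2$, with $B$ symmetric, gives $\operatorname{tr}(BM)$. Normality yields

$$\Psi=\Lambda_P(P_0-PP_0P).$$

The derivative in $P$ at $P_0$ is the restriction of $-\Lambda_{P_0}$ to the tangent space of $\mathrm{Gr}$. The rank requirement thus says that $\Lambda$ is a fiberwise injective map from the tangent bundle to $\mathbb R^N$. In particular, $N\ge D$.

Suppose $N=D$ and fix $P$. The smooth map $P_0\mapsto\Lambda_P(P_0-PP_0P)$ has a nondegenerate zero at $P_0=P$. A map from a closed $D$-manifold to $\mathbb R^D$ has degree zero modulo two, so there is another zero. This violates uniqueness, and hence $N>D$.

By Hirsch (1959), a $D$-manifold whose tangent bundle maps fiberwise injectively to $\mathbb R^N$, with $N>D$, can be immersed in $\mathbb R^N$. Thus $N\ge\iota$.

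Conversely, let $\phi:\mathrm{Gr}\to\mathbb R^\iota$ be an immersion, put $Q=I_p-P$, and take

$$\Lambda_P(M)=\big(d\phi_P(PMQ+QMP),\ \operatorname{tr}(QM)\big).$$

The first $\iota$ coordinates give the required rank. The last coordinate of $\Psi$ is $\operatorname{tr}(QP_0)$, which is positive unless $P=P_0$. ∎

## REFERENCES

Aspnes, J., Beigel, R., Furst, M., and Rudich, S. (1994), "The Expressive Power of Voting Polynomials," *Combinatorica*, 14, 135–148.

Balabdaoui, F., Groeneboom, P., and Hendrickx, K. (2019), "Score Estimation in the Monotone Single-Index Model," *Scandinavian Journal of Statistics*, 46, 517–544.

Bierens, H. J. (1990), "A Consistent Conditional Moment Test of Functional Form," *Econometrica*, 58, 1443–1458.

Bochnak, J., Coste, M., and Roy, M.-F. (1998), *Real Algebraic Geometry*, Berlin: Springer.

Diaconis, P., and Shahshahani, M. (1984), "On Nonlinear Functions of Linear Combinations," *SIAM Journal on Scientific and Statistical Computing*, 5, 175–191.

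Domínguez, M. A., and Lobato, I. N. (2004), "Consistent Estimation of Models Defined by Conditional Moment Restrictions," *Econometrica*, 72, 1601–1615.

Heinosaari, T., Mazzarella, L., and Wolf, M. M. (2013), "Quantum Tomography Under Prior Information," *Communications in Mathematical Physics*, 318, 355–374.

Hirsch, M. W. (1959), "Immersions of Manifolds," *Transactions of the American Mathematical Society*, 93, 242–276.

Kech, M., Vrana, P., and Wolf, M. M. (2015), "The Role of Topology in Quantum Tomography," *Journal of Physics A*, 48, 265303.

Li, B., and Dong, Y. (2009), "Dimension Reduction for Nonelliptically Distributed Predictors," *The Annals of Statistics*, 37, 1272–1298.

Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction" (with discussion), *Journal of the American Statistical Association*, 86, 316–342.

——— (1992), "On Principal Hessian Directions for Data Visualization and Dimension Reduction: Another Application of Stein's Lemma," *Journal of the American Statistical Association*, 87, 1025–1039.

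Luo, W., Li, B., and Yin, X. (2014), "On Efficient Dimension Reduction With Respect to a Statistical Functional of Interest," *The Annals of Statistics*, 42, 382–412.

Ma, Y., and Zhu, L. (2012), "A Semiparametric Approach to Dimension Reduction," *Journal of the American Statistical Association*, 107, 168–179.

——— (2013), "Efficient Estimation in Sufficient Dimension Reduction," *The Annals of Statistics*, 41, 250–268.

Milnor, J. W., and Stasheff, J. D. (1974), *Characteristic Classes*, Princeton, NJ: Princeton University Press.

Schinzel, A. (2000), *Polynomials With Special Regard to Reducibility*, Cambridge: Cambridge University Press.

Small, C. G., Wang, J., and Yang, Z. (2000), "Eliminating Multiple Root Problems in Estimation" (with discussion), *Statistical Science*, 15, 313–341.

Xia, Y., Tong, H., Li, W. K., and Zhu, L. X. (2002), "An Adaptive Estimation of Dimension Reduction Space" (with discussion), *Journal of the Royal Statistical Society*, Series B, 64, 363–410.
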